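\documentclass[twoside]{article}
\usepackage{a4,times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{summary}{\par\medskip\noindent\small\textbf{Summary}\\}{\par\medskip}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of the local asymptotic Wiener property\\ for hazard based price processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{summary}
Janssen and Tietje studied the filtered likelihood process of $n$ independent uniform lifetimes against local alternatives given by a bounded tangent. They showed that it has the local asymptotic Wiener (LAW) property and converges in $D[0,1]$ to an It\^o type price process with deterministic volatility. We give a short, self-contained proof. The price process and the central sequence are treated as one bivariate martingale. Its distance from its values on a grid is dominated by the conditional expectation of its largest grid increment, so Doob's inequalities reduce the theorem to the classical likelihood expansion at a fixed time. No martingale central limit theorem, Doob--Meyer decomposition or uniform law of large numbers is needed. The same proof covers every centered, square integrable tangent that is bounded from below.
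\end{summary}

{\renewcommand{\thefootnote}{}
\footnotetext{AMS subject classification: Primary: 60F17; Secondary: 62B15, 60G44, 91G20\\
Key words and phrases: filtered likelihood process, local asymptotic Wiener, hazard rate, price process, Doob's inequality}}

\section{Introduction}

We work with the hazard based financial model of Janssen and Tietje (2013b) for one asset. Let $P_0$ be the uniform distribution on $[0,1]$. Let the tangent $g:[0,1]\to\mathbb R$ be a Borel function with
\begin{equation}\label{tangent}
 \int g\,dP_0=0,\qquad \int g^2\,dP_0<\infty,\qquad g\ge -K\ \text{ for some } K>0.
\end{equation}
For $n>K^2$ define a filtered binary experiment on $[0,1]^n$ by
\[
 Q_{0,n}=P_0^n,\quad
 \frac{dQ_{1,n}}{dQ_{0,n}}(x)=\prod_{i=1}^n\Big(1+\frac{g(x_i)}{\sqrt n}\Big),\quad
 \mathcal F_{n,t}=\sigma\big(\ind_{[0,s]}(x_i):s\le t,\ i\le n\big).
\]
Thus $\mathcal F_{n,t}$ records the lifetimes that have ended by time $t$. The likelihood process
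\begin{equation}\label{price}
 X_n(t)=\frac{dQ_{1,n|\mathcal F_{n,t}}}{dQ_{0,n|\mathcal F_{n,t}}},\qquad t\in[0,1],
\end{equation}
is a positive $Q_{0,n}$-martingale. Following Janssen and Tietje (2013a), it may be read as a discounted asset price.

The functional limit theorem of Janssen and Tietje (2013b), their Theorem 3.7, concerns bounded $g$. It says that \eqref{price} has the local asymptotic Wiener (LAW) property and converges to an It\^o type price process whose volatility is the hazard rate derivative of the model. Their proof has three parts. Functional convergence of the central sequence $Z_n$ is referred to the martingale central limit theorem of Rebolledo (1980), or to the tightness criterion of Loynes (1976). A law of large numbers for the squared scores, uniform in time, is then derived from a Doob--Meyer decomposition, Doob's inequality and P\'olya's theorem. Finally $\log X_n$ is expanded uniformly in time. Limit theorems of this kind can also be obtained from the general theory of Hellinger processes, see Greenwood and Shiryayev (1985), Dzhaparidze (1986) and Jacod and Shiryaev (2003), Chap.~X. Proofs of the martingale functional central limit theorem are surveyed by Whitt (2007).

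We reverse the order of the argument. Functional convergence of the martingale $(Z_n,X_n)$ comes first, and the uniform expansion of $\log X_n$ is read off from the limit. All uniformity in time comes from one observation: between two grid points, the displacement of a martingale is at most the conditional expectation of its largest grid increment. Besides basic facts on weak convergence, we use only Doob's inequalities, the law of large numbers and the central limit theorem for i.i.d.\ random vectors.

Section \ref{grid} contains the observation on martingales. Section \ref{hazard} identifies the volatility and states the theorem under \eqref{tangent}, and Section \ref{beyond} records some by-products. The proof of the theorem is completed in the appendix.

\section{Martingales and their grid increments}\label{grid}

Let $D([0,1],\mathbb R^d)$ be the space of c\`adl\`ag paths with the Skorokhod metric, and put $\|f\|=\sup_t|f(t)|$. The Skorokhod distance is at most the uniform distance, and Skorokhod convergence to a continuous path is uniform, see Billingsley (1999), Sect.~12. For a martingale $M$ indexed by the rationals in $[0,1]$, Doob's inequalities state that
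\begin{equation}\label{doob}
 \varepsilon P\big(\sup_t|M(t)|>\varepsilon\big)\le E|M(1)|,\qquad
 E\sup_t|M(t)|^2\le 4E|M(1)|^2 .
\end{equation}
For a path $f$ and $k\in\mathbb N$ define its discretization and its largest grid increment by
\[
 f^{(k)}(t)=f\Big(\frac{\lfloor kt\rfloor}{k}\Big),\qquad
 \Delta_k(f)=\max_{1\le j\le k}\Big|f\Big(\frac jk\Big)-f\Big(\frac{j-1}k\Big)\Big| .
\]

\begin{lemma}\label{key}
Every c\`adl\`ag $\mathbb R^d$-valued martingale $(N(t),\mathcal F_t)_{t\in[0,1]}$ satisfies
\[
 \varepsilon P\big(\|N-N^{(k)}\|>\varepsilon\big)\le E\Delta_k(N),\qquad \varepsilon>0,\ k\in\mathbb N.
\]
\end{lemma}

\begin{proof}
For $\frac{j-1}k\le t<\frac jk$ we have almost surely
\[
 |N(t)-N^{(k)}(t)|
 =\Big|E\Big(N\big(\tfrac jk\big)-N\big(\tfrac{j-1}k\big)\,\Big|\,\mathcal F_t\Big)\Big|
 \le E\big(\Delta_k(N)\,\big|\,\mathcal F_t\big).
\]
The left side is right continuous and vanishes at $t=1$, so it suffices to consider rational $t$. The right side is a single martingale, the same for all $j$. Apply the first inequality of \eqref{doob} to it.
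\end{proof}

\begin{proposition}\label{upgrade}
Let $N_n$ be c\`adl\`ag $\mathbb R^d$-valued martingales on $[0,1]$, each with its own filtration, such that $C=\sup_nE|N_n(1)|^2<\infty$. Suppose that their finite dimensional distributions converge to those of a process $N$ with continuous paths. Then $N_n\to N$ in distribution in $D([0,1],\mathbb R^d)$.
\end{proposition}

\begin{proof}
We have $\Delta_k(N_n)\to\Delta_k(N)$ in distribution as $n\to\infty$, and $\Delta_k(N)\to0$ as $k\to\infty$ by continuity. Since $\Delta_k(f)\le2\|f\|$, \eqref{doob} gives $E\Delta_k(N_n)^2\le16C$, and then $E\Delta_k(N)^2\le16C$ by Fatou's lemma. All these variables are therefore uniformly integrable, and
\begin{equation}\label{small}
 \lim_{k\to\infty}\lim_{n\to\infty}E\Delta_k(N_n)=\lim_{k\to\infty}E\Delta_k(N)=0.
\end{equation}
Let $F:D([0,1],\mathbb R^d)\to[0,1]$ be $1$-Lipschitz. By Lemma \ref{key},
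\begin{align*}
 |EF(N_n)-EF(N)|\le{}&\varepsilon+\varepsilon^{-1}E\Delta_k(N_n)\\
 &+|EF(N_n^{(k)})-EF(N^{(k)})|+E|F(N^{(k)})-F(N)|.
\end{align*}
The third term tends to $0$ as $n\to\infty$, because $F(f^{(k)})$ is a bounded continuous function of the $k+1$ grid values of $f$. The fourth tends to $0$ as $k\to\infty$, because $N^{(k)}\to N$ uniformly. Let $n\to\infty$, then $k\to\infty$, then $\varepsilon\to0$, and use \eqref{small}. We get $EF(N_n)\to EF(N)$, which proves the claim by the portmanteau theorem.
\end{proof}

\begin{remark}
The statement of Proposition \ref{upgrade} is known. For uniformly integrable real martingales, Loynes (1976) deduced functional from finite dimensional convergence under a condition on the limit which Brownian motion satisfies. Aldous (1989) did so for general continuous limits. The point here is that the square integrable case follows directly from Lemma \ref{key}, without a tightness criterion or a sum over the grid intervals. We know of no reference for this argument, but claim no priority for so elementary an inequality.
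\end{remark}

\section{Hazard rate derivatives and the limit price process}\label{hazard}

From now on all probabilities refer to $Q_{0,n}$, and we discard the null set where some $x_i=1$. For $t<1$ put
\[
 m(t)=\frac1{1-t}\int_t^1g(u)\,du,\qquad \gamma(t)=g(t)-m(t).
\]
The function $\gamma$ is the hazard rate derivative $R(g)$. The tangent is recovered from it by the operator
\[
 L(h)(x)=h(x)-\int_0^x\frac{h(u)}{1-u}\,du .
\]
The $\sigma$-field $\mathcal F_{1,t}$ is generated by the Borel subsets of $[0,t]$ and has the atom $(t,1]$. Hence
\begin{equation}\label{gt}
 g_t:=E_{P_0}(g\,|\,\mathcal F_{1,t})=g\,\ind_{[0,t]}+m(t)\,\ind_{(t,1]}\quad(t<1),\qquad g_1=g.
\end{equation}
In particular $g_t\ge-K$, and $t\mapsto g_t(x)$ is c\`adl\`ag for each $x<1$.

The next identities belong to the hazard calculus of Ritov and Wellner (1988), Efron and Johnstone (1990) and Janssen (1994). We include their verification.

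\begin{lemma}\label{variance}
Assume \eqref{tangent}. For every $t\in[0,1]$ we have $g_t=L(\gamma\ind_{[0,t]})$ on $[0,1)$ and
\[
 \int g_t^2\,dP_0=\int_0^t\gamma^2(u)\,du=:\sigma^2(t).
\]
\end{lemma}

\begin{proof}
The function $m$ is locally absolutely continuous on $[0,1)$, with $m(0)=0$ and $(1-t)m'(t)=-\gamma(t)$ a.e. Thus
\[
 L(\gamma\ind_{[0,t]})(x)=\gamma(x)\ind_{[0,t]}(x)+m(x\wedge t)=g_t(x).
\]
Next, $\int g_t^2\,dP_0=\int_0^tg^2\,du+(1-t)m(t)^2$ vanishes at $0$ and has derivative $g^2-m^2-2m\gamma=\gamma^2$ a.e. This proves the second claim for $t<1$. It extends to $t=1$ because $(1-t)m(t)^2\le\int_t^1g^2\,du\to0$.
\end{proof}

Let $B$ be a standard Brownian motion. The central sequence and the two limit processes are
\begin{gather}
 Z_n(t)=\frac1{\sqrt n}\sum_{i=1}^nL(\gamma\ind_{[0,t]})(x_i)=\frac1{\sqrt n}\sum_{i=1}^ng_t(x_i),\label{central}\\
 Z(t)=\int_0^t\gamma\,dB,\qquad X(t)=\exp\Big(Z(t)-\frac{\sigma^2(t)}2\Big).\label{limit}
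\end{gather}
Here $Z$ is the continuous centered Gaussian process with covariance $\sigma^2(s\wedge t)$, so it has the law of $B(\sigma^2(\cdot))$. We use the LAW property of So and Sen (1981) in the form given by Janssen and Tietje (2013b), Definition 3.6.

\begin{definition}\label{lawdef}
Let $\sigma^2$ be a non-decreasing, right continuous function on $[0,1]$ that vanishes at $0$. Likelihood processes $X_n$ have the LAW property with variance function $\sigma^2$ if there are processes $Z_n$ and $\sigma_n^2$ such that, under $Q_{0,n}$,
\begin{enumerate}
 \item[(i)] $\|\log X_n-Z_n+\sigma_n^2/2\|\to0$ in probability,
 \item[(ii)] $Z_n\to B(\sigma^2(\cdot))$ in distribution in $D[0,1]$,
 \item[(iii)] $\sigma_n^2\to\sigma^2$ in distribution in $D[0,1]$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{law}
Let $g$ satisfy \eqref{tangent}. Then, under $Q_{0,n}$,
\begin{equation}\label{joint}
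 (Z_n,X_n)\to(Z,X)\quad\text{in distribution in }D([0,1],\mathbb R^2)
\end{equation}
and
\begin{equation}\label{uniform}
 \sup_{t\in[0,1]}\Big|\log X_n(t)-Z_n(t)+\frac{\sigma^2(t)}2\Big|\to0\quad\text{in probability}.
\end{equation}
In particular $Z_n\to Z$ and $X_n\to X$ in $D[0,1]$, and the price processes \eqref{price} have the LAW property with central sequence \eqref{central} and $\sigma_n^2(t)=\sigma^2(t)=\int_0^t\gamma^2(u)\,du$.
\end{theorem}

For the proof see the appendix.

\begin{remark}
Every bounded centered tangent satisfies \eqref{tangent}, so Theorem \ref{law} contains Theorem 3.7 of Janssen and Tietje (2013b). Their proof uses $\sigma_n^2=2(Z_n-\log X_n)$, and for this choice \eqref{uniform} gives condition (iii). The logarithm in their display (3.23) is a misprint, as their (3.5) and (3.25) show. In any case \eqref{joint} and \eqref{uniform} also give $\log X_n\to\log X$ in $D[0,1]$.
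\end{remark}

\section{Beyond bounded tangents}\label{beyond}

Since the logarithm is expanded only at fixed times, the proof needs no upper bound on $g$. The lower bound merely keeps the densities positive. This admits constant volatility, whose tangent is unbounded.

\begin{example}[Black--Scholes limit]
Let $c>0$ and $g(x)=-c\,(1+\log(1-x))$ for $x<1$. Then \eqref{tangent} holds with $K=c$. We find $m(t)=-c\log(1-t)$ and $\gamma=-c$. By the symmetry of $B$, the processes $X_n$ converge in distribution to the geometric Brownian motion $\exp(cB(t)-c^2t/2)$.
\end{example}

\begin{remark}[Option prices]
(a) Assume \eqref{tangent}. Let the payoff $H:D[0,1]\to\mathbb R$ be measurable and continuous at continuous paths, with $|H(f)|\le a(1+\|f\|)$ for some $a$. By \eqref{doob} and \eqref{moments} below, $H(X_n)$ is bounded in $L_2$. Hence Theorem \ref{law} yields convergence of the prices, $E_{Q_{0,n}}H(X_n)\to EH(X)$. Lookback and Asian calls are examples.

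(b) The only other theorem in Janssen and Tietje (2013b), their Theorem 2.3, identifies the delta of a European call with the power of a test. It follows from standard pathwise differentiation, as in Broadie and Glasserman (1996). Let $Y=dQ'/dQ$ be the updated likelihood ratio, $c$ the discounted strike, $s$ the current asset price and $\Phi=\ind_{\{sY>c\}}$. The price of their updated call is
\[
 p(s)=E_Q(sY-c)^+=sE_{Q'}\Phi-cE_Q\Phi .
\]
The difference quotients of $s\mapsto(sY-c)^+$ are bounded by $Y$. So dominated convergence gives $p'(s)=E_Q(Y\Phi)=E_{Q'}\Phi$ whenever $Q(sY=c)=0$.
\end{remark}

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem \ref{law}]
\emph{The martingale.} The coordinates are independent, and $\mathcal F_{n,t}$ is the product of $n$ copies of $\mathcal F_{1,t}$. So \eqref{gt} gives
\[
 Z_n(t)=E(Z_n(1)\,|\,\mathcal F_{n,t}),\qquad
 X_n(t)=E(X_n(1)\,|\,\mathcal F_{n,t})=\prod_{i=1}^n\Big(1+\frac{g_t(x_i)}{\sqrt n}\Big).
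\]
Thus $(Z_n,X_n)$ is a c\`adl\`ag martingale with $X_n\ge(1-K/\sqrt n)^n>0$ and
\begin{equation}\label{moments}
 EZ_n(1)^2=\sigma^2(1),\qquad EX_n(1)^2=\Big(1+\frac{\sigma^2(1)}n\Big)^n\le e^{\sigma^2(1)}.
\end{equation}

\emph{Fixed times.} This step is Le Cam's classical expansion, see Le Cam and Yang (2000). Fix $t$ and put $a_i=g_t(x_i)/\sqrt n$. By the law of large numbers and Lemma \ref{variance}, $\sum_ia_i^2\to\sigma^2(t)$ in probability. Also $\max_i|a_i|\to0$ in probability, since $nP_0(g_t^2>n\varepsilon^2)\to0$ for each $\varepsilon>0$ by integrability of $g_t^2$. For $|a|\le1/2$ we have $|\log(1+a)-a+a^2/2|\le|a|^3$. Hence, with probability tending to one,
\[
 \Big|\log X_n(t)-Z_n(t)+\frac12\sum_{i=1}^na_i^2\Big|\le\max_{i\le n}|a_i|\sum_{i=1}^na_i^2,
\]
and so
\begin{equation}\label{lan}
 \log X_n(t)-Z_n(t)+\sigma^2(t)/2\to0\quad\text{in probability}.
\end{equation}
The $g_t$ form a centered martingale, so $\int g_sg_t\,dP_0=\sigma^2(s\wedge t)$. By the multivariate central limit theorem the finite dimensional distributions of $Z_n$ converge to those of $Z$. By \eqref{lan} and Slutsky's lemma, those of $(Z_n,X_n)$ converge to those of $(Z,X)$.

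\emph{All times.} The limit $(Z,X)$ is continuous, so \eqref{moments} and Proposition \ref{upgrade} give \eqref{joint}. On the open set of paths $(z,y)\in D([0,1],\mathbb R^2)$ with $\inf_ty(t)>0$, consider the measurable functional
\[
 \Psi(z,y)=\|\log y-z+\sigma^2/2\| .
\]
It is continuous at each continuous path of this set, because convergence to such a path is uniform. By \eqref{limit}, $\Psi(Z,X)=0$. The continuous mapping theorem gives $\Psi(Z_n,X_n)\to0$ in probability, which is \eqref{uniform}.

With $\sigma_n^2=\sigma^2$, condition (i) of Definition \ref{lawdef} is \eqref{uniform}, condition (ii) is contained in \eqref{joint}, and (iii) is trivial.
\end{proof}

\end{document}
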